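# One-shot Distributed Convex Learning with Server-side Information: Minimax Rates over All Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-shot distributed learning, each of $m$ workers holds $n$ observations and sends a single message to a server. The server may also hold $p$ observations of its own. Recent work found how large $p$ must be for two particular averaging rules to match the accuracy obtained by pooling all $N=mn+p$ observations. It left open how much server data is needed when the messages and the aggregation rule can be chosen freely.

We answer this question for Lipschitz convex losses, with or without smoothness and strong convexity, when the dimension $d$ is at least logarithmic in the total communication. The minimax excess risk is determined up to a universal constant for smooth losses with smoothness constant at most $\sqrt d$, and up to a further factor $\sqrt{\log n}$ in general. The server sample size needed for the pooled rate is of order $m$ for smooth strongly convex losses, $m\sqrt n$ for smooth convex losses, $m\sqrt{nd}$ for nonsmooth convex losses, and $m\sqrt{mnd}$ for nonsmooth strongly convex losses, each capped at $mn$. The upper bounds use one model and one gradient from each worker. The lower bounds hold for every protocol, even with messages of length exponential in $d$.

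## I. Introduction

Training data are often spread over many devices and cannot be moved to one place. The cheapest form of cooperation is then a single upload from each device. Averaging locally fitted models works in this way, but it does not reduce their common bias. When there are many workers, this bias dominates the error.

A server often has a dataset of its own. Tepavčević, Jakovetić and Savić [1] asked whether such data can restore the pooled-data rate. For the rules they study, the requirement is severe. With local bias of order $1/n$ and $m\gg n$, sample-size weighting needs $p=\Omega(m^2)$. Ignoring the workers needs $p=\Omega(mn)$. In both cases the server must already own a constant fraction of all observations.

We keep their sampling model and remove the restrictions on the messages and the aggregation rule.

**Key research question.** *What is the smallest server dataset with which some one-shot protocol attains the pooled-data rate, and what is the best accuracy with less?*

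### A. Related work

Zhang et al. [2] prove that averaging has mean squared error (MSE) $\mathcal O((mn)^{-1}+n^{-2})$ when the Hessians are Lipschitz. They also show that its MSE can be of order $1/n$ without that condition. The analysis in [1] adds a server estimator under their assumptions.

Salehkaleybar et al. [3] allow arbitrary $B$-bit messages, with smooth losses, a strongly convex risk and no server data. The optimal estimation error is $n^{-1/2}(mB)^{-1/d}+(mn)^{-1/2}$, up to logarithmic and dimension-dependent factors. Arjevani and Shamir [4] prove a one-round lower bound for protocols using fewer than a constant times $d^2$ bits. Their local objectives are chosen adversarially and do not arise from i.i.d. sampling.

Correcting a local loss by an aggregated gradient underlies variance reduction [5], surrogate likelihoods [6], and distributed variance-reduced methods [7], [8]. These methods assume smoothness and broadcast a common point before collecting gradients. Mixed federated learning [9] uses server data over many rounds. We use the same kind of correction, with a different point at each worker and no broadcast.

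Our proofs borrow several other ideas. Fast rates for nonnegative smooth losses with small optimal value are due to Srebro et al. [10]. For nonsmooth losses we average a perturbed leader [11], and bound its movement by adapting the Steiner point argument from convex body chasing [12], [13]. The lower bound builds on the index problem [14], also used in [4], and on maxima over nearly orthogonal vectors as in Feldman [15]. Its counting step resembles an argument of Katz and Trevisan [16].

To our knowledge, no earlier result gives the optimal dependence on $p$ over all protocols for these loss classes.

### B. Contributions

- We characterize the one-shot minimax excess risk in terms of $m,n,p,d$, smoothness and strong convexity. This gives the server sample size required for the pooled-data rate.
- We give a protocol with two vectors per worker. It can attain the pooled-data rate with a vanishing fraction of the data at the server, even for nondifferentiable losses.
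- We prove a lower bound for arbitrary protocols under i.i.d. sampling. For nonsmooth losses with $d\ge n$, it shows that nothing improves in order on the better of one worker and the server alone.
- We obtain the corresponding rates when the server's data are public.

**Paper organization.** Section II defines the problem and Section III states the results. Section IV explains the rates through examples, and Section V concludes. All proofs are in the appendices.

**Notation.** Norms are Euclidean and $\log$ is the natural logarithm. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. We put $x_+=\max\{x,0\}$, $1/0=\infty$ and $1/\infty=0$. Mutual information is denoted by $I(\cdot\,;\cdot)$.

## II. Problem Formulation and Assumptions

Let $\Theta$ be the closed unit ball of $\mathbb R^d$. Let $f(\cdot\,;x)$ be convex on $\mathbb R^d$, with a fixed measurable choice of subgradient $\nabla f(\theta;x)$. For $X\sim P$ with $\mathbb E|f(\theta;X)|<\infty$, define
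$$
F_0(\theta)=\mathbb E f(\theta;X),\qquad \theta^*\in\arg\min_{\theta\in\Theta}F_0(\theta).
$$
There are $m\ge2$ workers with $n$ observations each and a server with $p\ge0$ observations. All $N=mn+p$ observations are i.i.d. from $P$.

In a *one-shot protocol*, each worker sends $B\ge1$ bits computed from its own data. The server computes $\hat\theta\in\Theta$ from the messages and its own data. Computation and shared randomness are unrestricted. The loss and all problem parameters are known, while $P$ is unknown.

**Assumption 1 (Bounded gradients).** For all $\theta\in\Theta$ and all $x$, $\|\nabla f(\theta;x)\|\le1$.

**Assumption 2 (Curvature).** The risk $F_0$ is $\mu$-strongly convex on $\Theta$, where $\mu\ge0$. If $\beta<\infty$, each $f(\cdot\,;x)$ has a $\beta$-Lipschitz gradient on $\mathbb R^d$. The values $\mu=0$ and $\beta=\infty$ impose no condition.

**Assumption 3 (Parameter range).** We have $n\ge4$, $\mu\le1/2$ and $\beta\ge2\max\{\mu,n^{-1/2}\}$.

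Other radii and gradient bounds reduce to these by rescaling. The condition on $\beta$ excludes classes in which all losses have almost the same curvature.

The minimax excess risk is
$$
\mathcal E=\sup_f\ \inf_{\text{protocols}}\ \sup_P\ \mathbb E\big[F_0(\hat\theta)-F_0(\theta^*)\big],
$$
where $(f,P)$ must satisfy Assumptions 1 and 2. For $\nu>0$, put
$$
\lambda(\nu)=\max\{\mu,\nu^{-1/2}\},\qquad
\varepsilon(\nu)=\frac1{\nu\lambda(\nu)}=\min\Big\{\frac1{\sqrt\nu},\frac1{\mu\nu}\Big\},\qquad
\rho(\nu)=\sqrt\nu\,\varepsilon(\nu).
$$
All three functions are nonincreasing. The classical optimal excess risk for one node with $\nu$ observations is of order $\varepsilon(\nu)$. At that accuracy, the distance to $\theta^*$ is at most of order $\rho(\nu)$. We abbreviate $\varepsilon_n=\varepsilon(n)$.

**Definition 1 (Order-optimality).** A sequence of protocols is *order-optimal* if its worst-case expected excess risk is $\mathcal O(\varepsilon(N))$.

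For fixed $\mu>0$, this implies MSE $\mathcal O(1/N)$, which is the benchmark of [1].

## III. Results

We first give the minimax rate, then the protocol that attains it, and then the consequences for each loss class.

### A. The minimax rate

Define
$$
S_d(\nu)=\nu\,\min\Big\{1,\ \beta\varepsilon_n,\ \frac{\sqrt d\,\varepsilon_n}{\rho(\nu)}\Big\}.\tag{1}
$$
For $n\ll\nu\le mn$, this will be the number of server observations needed to match a single node with $\nu$ observations. The function $S_d$ is continuous and strictly increasing. Its inverse is
$$
\nu_d(p)=\max\Big\{p,\ \frac p{\beta\varepsilon_n},\ \min\Big\{\frac p{\sqrt d\,\varepsilon_n},\Big(\frac p{\mu\sqrt d\,\varepsilon_n}\Big)^{2/3}\Big\}\Big\},\qquad \nu_d(0)=0.
$$

**Theorem 1 (Minimax excess risk).** Under Assumptions 1–3, there is a universal constant $C$ such that:

1. If $B\ge2\lceil d\log_2(3N)\rceil$, then
$$\mathcal E\le C\,\varepsilon\big(\min\{N,\ n+\nu_{d\log n}(p)\}\big).$$
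2. If $d\ge C\log(mB)$, then
$$\mathcal E\ge C^{-1}\varepsilon\big(\min\{N,\ n+\nu_d(p)\}\big).$$

The bounds have the same order if $\beta\le\sqrt d$ or $d\ge n$. Their ratio is always $\mathcal O(\sqrt{\log n})$.

Once $d$ exceeds a constant multiple of $\log N$, both hypotheses hold for every message length from $2\lceil d\log_2(3N)\rceil$ to $e^{d/C}/m$.

**Corollary 1 (Required server sample size).** Suppose both hypotheses of Theorem 1 hold and $m\to\infty$. Order-optimality requires $p=\Omega(S_d(mn))$. It is attainable if $p=\Omega(S_{d\log n}(mn))$.

**Corollary 2 (When cooperation does not help).** Suppose both hypotheses of Theorem 1 hold, $\beta=\infty$ and $d\ge n$. Then $\mathcal E\asymp\varepsilon(n+p)$.

**Theorem 2 (Public server data).** Suppose each worker may read the entire server dataset before sending its message. Then both bounds of Theorem 1 hold with $\varepsilon_n$ replaced by $\varepsilon(n+p)$ in (1), and $\log n$ replaced by $\log(n+p)$.

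### B. The protocol

Worker $i$ runs stochastic subgradient descent on half of its data and selects a random iterate $a_i$. It uses the other half to compute an average subgradient $g_i$ at $a_i$. It sends $(a_i,g_i)$.

The server pairs each of its observations $X$ with an independent uniform index $i\in\{1,\dots,m\}$ and forms the *residual*
$$
R(\theta;X,i)=f(\theta;X)-f(a_i;X)-\langle\nabla f(a_i;X),\theta-a_i\rangle.\tag{2}
$$
It then learns with the loss $R(\theta;X,i)+\langle\bar g,\theta\rangle$, where $\bar g=m^{-1}\sum_i g_i$. Appendix B gives the learning rule.

The workers thus estimate an affine part of the risk to pooled accuracy, and the server only estimates the remainder. By convexity this remainder is nonnegative, and its mean at $\theta^*$ is $\mathcal O(\varepsilon_n)$. These two facts make it cheaper to learn than the original loss.

### C. Implications for the four loss classes

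Table I evaluates the bounds. The convex rows take $\mu=0$ and the strongly convex rows take $\mu\ge n^{-1/2}$. The smooth rows take $\beta\le\sqrt d$ and the nonsmooth rows take $\beta=\infty$.

**Table I.** The minimax risk has order $\varepsilon(\min\{N,\nu\})$. In the nonsmooth rows, the upper bound has $d\log n$ in place of $d$.

| Loss class | Effective sample size $\nu$ | Required $p$ |
|---|---|---|
| Smooth, strongly convex | $n+p+np\mu/\beta$ | $m\min\{n,\ \beta/\mu\}$ |
| Smooth, convex | $n+p+p\sqrt n/\beta$ | $m\min\{n,\ \beta\sqrt n\}$ |
| Nonsmooth, convex | $n+p+p\sqrt{n/d}$ | $m\min\{n,\ \sqrt{nd}\}$ |
| Nonsmooth, strongly convex | $n+p+(np)^{2/3}d^{-1/3}$ | $m\min\{n,\ \sqrt{mnd}\}$ |

With $p=0$, all $m$ workers together achieve only the order of one worker. With server data, the local and server sample sizes enter as a product. In the first row, about $\beta/\mu$ server observations per worker suffice, however large the workers' datasets are.

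Strong convexity lowers the requirement for smooth losses and raises it for nonsmooth losses. In the last row, a vanishing server share is possible only if $md=o(n)$.

Our classes and the class of [1] are not nested. We assume global bounds where [1] assumes local moment bounds, and we do not require Lipschitz Hessians. The lower bound therefore does not conflict with the order-optimality of averaging for $m=\mathcal O(n)$ in [1], [2].

## IV. Insights through Analytical Examples

These examples explain the terms in (1). The proofs do not depend on them.

### A. Misspecified least squares

Consider the example of [1] in which $Z$ is uniform on $\{1,2\}$ and $f(\theta;Z)=(\theta Z-Z^3)^2/2$ on $[0,5]$. The residual is $Z^2(\theta-a_i)^2/2$. At $\theta^*$, its gradient has second moment $\mathcal O(1/n)$, whereas the gradient of $f$ has constant variance.

After rescaling, Theorem 1 gives MSE $\mathcal O(1/N+1/(n(p+1)))$. For $m=n^2$, it is enough to take $p=n^2$. Server-only estimation needs order $n^3$ and sample-size weighting needs order $n^4$ [1]. This particular loss also has short sufficient statistics, but the protocol does not use them.

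### B. A rarely active hinge

A nonnegative $\beta$-smooth residual satisfies $\|\nabla R\|^2\le2\beta R$. This accounts for the term $\beta\varepsilon_n$ in (1).

Without smoothness, consider $A\,(W\theta_\iota+2/\sqrt d)_+$, where $A$ is Bernoulli with mean $q$, $W$ is a random sign and $\iota$ is a random coordinate. At any point with coordinates $\pm1/\sqrt d$, its mean has order $q/\sqrt d$ and its gradient has second moment $q$. Here $\sqrt d$ plays the role of $\beta$. Lemma B.1 shows that, for learning purposes, no residual is worse by more than a factor of order $\sqrt{\log n}$.

### C. A hidden address

In the lower bound, the minimizer is determined by one row of a large table. The address of that row is encoded in a signal of size about $1/\sqrt n$. The workers jointly determine the address, but no single worker can, so none knows which row to report. The server must estimate the row from its own data.

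## V. Conclusion

The server sample size needed for one-shot order-optimality is $S_d(mn)$, up to a factor $\sqrt{\log n}$ that disappears when $\beta\le\sqrt d$ or $d\ge n$. It can be much smaller than the constant fraction of the data required by the rules of [1] when $m\gg n$. Two vectors per worker suffice, and much longer messages do not improve the worst case beyond that logarithmic factor.

We have not closed the logarithmic gap. The lower bound concerns worst-case losses and requires $d\gtrsim\log(mB)$, so particular losses or very small dimensions may need less server data. We have not optimized the server's computation or treated heterogeneous data.

## Appendix A. Bounds for the Local Messages

Let $g(\theta)=\mathbb E\nabla f(\theta;X)$, which is a subgradient of $F_0$, and let $\Gamma(\theta)=\langle g(\theta),\theta-\theta^*\rangle$. Strong convexity and optimality of $\theta^*$ give, for $\theta\in\Theta$,
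$$
\frac\mu2\|\theta-\theta^*\|^2\le F_0(\theta)-F_0(\theta^*)\le\Gamma(\theta)-\frac\mu2\|\theta-\theta^*\|^2.\tag{A.1}
$$
Fix a $1/N$-net $\mathcal N\subset\Theta$ with at most $(3N)^d$ points. Write $[\theta]$ for a nearest net point.

**Lemma A.1 (Local model).** Let $4\le s\le N$. From $k=\lfloor s/2\rfloor$ observations one can compute a random $a\in\mathcal N$ with $\mathbb E\Gamma(a)\lesssim\varepsilon(s)$.

*Proof.* Start at $z_1=0$, and let $z_{t+1}$ be the projection onto $\Theta$ of $z_t-\eta_t\nabla f([z_t];X_t)$. Put $r_t=\mathbb E\|z_t-\theta^*\|^2$ and $\Gamma_t=\mathbb E\Gamma([z_t])$. Expanding the square gives
$$
r_{t+1}\le r_t-2\eta_t(\Gamma_t-1/N)+\eta_t^2.
$$
By (A.1), $\Gamma_t\ge\mu(r_t-4/N)\ge\mu r_t-2/N$. Applying this to one of the two copies of $\Gamma_t$ yields
$$
\Gamma_t\le(\eta_t^{-1}-\mu)r_t-\eta_t^{-1}r_{t+1}+\eta_t+4/N.
$$
Take $a=[z_t]$ for an independent random $t\in\{1,\dots,k\}$.

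If $\mu\le s^{-1/2}$, use $\eta_t=k^{-1/2}$ and a uniform $t$. Since $r_1\le1$, summation gives $\mathbb E\Gamma(a)\le2/\sqrt k+4/N$.

Otherwise use $\eta_t=2/(\mu(t+1))$ and probabilities proportional to $t$, as in [17]. The weighted sum telescopes to $\mathbb E\Gamma(a)\le4/(\mu(k+1))+4/N$.

Finally, $1/N\le1/s\le\varepsilon(s)$. ∎

Worker $i$ obtains $a_i$ from Lemma A.1 with $s=n$. It averages $\nabla f(a_i;X)$ over its remaining observations and rounds the result to $g_i\in\mathcal N$. The pair takes at most $2\lceil d\log_2(3N)\rceil$ bits.

Let $\bar R(\theta)$ be the mean of (2) conditionally on the messages, and put $H(\theta)=\bar R(\theta)+\langle\bar g,\theta\rangle$.

**Lemma A.2 (The server's objective).** Let $e=\bar g-m^{-1}\sum_i g(a_i)$. Then $H(\theta)-F_0(\theta)-\langle e,\theta\rangle$ does not depend on $\theta$, and
$$
\mathbb E\|e\|^2\le\frac5{mn},\qquad \mathbb E\bar R(\theta^*)\lesssim\varepsilon_n.
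$$

*Proof.* The first statement follows from
$$
\bar R(\theta)=F_0(\theta)-\frac1m\sum_i\big(F_0(a_i)+\langle g(a_i),\theta-a_i\rangle\big).
$$
This identity also gives $\bar R(\theta^*)\le m^{-1}\sum_i\Gamma(a_i)$, so Lemma A.1 proves the last statement.

Conditionally on all the $a_i$, the unrounded gradient averages are independent. They have means $g(a_i)$ and total variances at most $2/n$. Hence $\mathbb E\|e\|^2\le4/(mn)+2/N^2\le5/(mn)$. ∎

## Appendix B. Server-side Estimation

Every residual (2) is convex and nonnegative on $\mathbb R^d$, and is $\beta$-smooth if $\beta<\infty$. On $\Theta$ it is $2$-Lipschitz and at most $4$. Put $\tau=\sqrt{2\log n}\ge1$.

**Lemma B.1 (Learning a small residual).** Let $R_1,\dots,R_k$ have the properties just listed, and let $\ell$ be a known linear function. Fix $\theta_0\in\Theta$, $\varrho>0$ and $0<\gamma\le1$. Put $b=\min\{\beta,\tau\sqrt d/\varrho\}$. There is a rule that chooses $\theta_t\in\Theta$ from $R_1,\dots,R_{t-1}$ such that, for all $\theta\in\Theta$,
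$$
\sum_{t=1}^k\big[(R_t+\ell)(\theta_t)-(R_t+\ell)(\theta)\big]
\le\gamma\sum_{t=1}^k\Big(R_t(\theta)+\frac4n\Big)+\frac{2b}\gamma\big(\|\theta-\theta_0\|^2+\varrho^2\big).
$$

*Proof.* Set $\alpha=4b/\gamma$. Set $\omega=0$ if $b=\beta$, and $\omega=4\tau/\gamma$ otherwise. For $z\in\mathbb R^d$, define
$$
\Psi_t(\theta;z)=\frac\alpha2\|\theta-\theta_0\|^2-\omega\langle z,\theta-\theta_0\rangle+\sum_{s\le t}\big((1+\gamma)R_s(\theta)+\ell(\theta)\big),
$$
and let $\Psi_t^-=\Psi_t-(1+\gamma)R_t=\Psi_{t-1}+\ell$. Denote their minimum values over $\Theta$ by $\Phi_t(z)$ and $\Phi_t^-(z)$, and their unique minimizers by $x_t(z)$ and $x_t^-(z)$.

In this proof, expectations are over $Z\sim N(0,I_d)$. The rule is
$$
\theta_t=\mathbb E\,x_t^-(Z).
$$
Let $\Delta_t=\Phi_t-\Phi_t^-$. Evaluating each objective at the other's minimizer gives
$$
0\le(1+\gamma)R_t(x_t)\le\Delta_t\le(1+\gamma)R_t(x_t^-)\le8.\tag{B.1}
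$$
We claim that
$$
R_t(\theta_t)\le\mathbb E\Delta_t+4\gamma/n.\tag{B.2}
$$

*Case 1: $\omega=0$.* Here $\theta_t=x_t^-$. Nonnegativity and smoothness give $\|\nabla R_t\|^2\le2\beta R_t$. By strong convexity of $\Psi_t^-$ and convexity of $R_t$,
$$
\begin{aligned}
\Delta_t&\ge\min_{x\in\mathbb R^d}\Big\{\frac\alpha2\|x-\theta_t\|^2+(1+\gamma)\big(R_t(\theta_t)+\langle\nabla R_t(\theta_t),x-\theta_t\rangle\big)\Big\}\\
&\ge\Big(1+\gamma-\frac{4\beta}\alpha\Big)R_t(\theta_t)=R_t(\theta_t).
\end{aligned}
$$

*Case 2: $\omega>0$.* The function $\Phi_t$ is Lipschitz. By Danskin's theorem its gradient is $-\omega(x_t(z)-\theta_0)$, and likewise for $\Phi_t^-$. Gaussian integration by parts gives
$$
\omega(\theta_t-\mathbb Ex_t)=\mathbb E\nabla\Delta_t=\mathbb E[Z\Delta_t].
$$
For every unit vector $w$, (B.1) implies
$$
\langle w,Z\rangle\Delta_t\le\tau\Delta_t+8(\langle w,Z\rangle-\tau)_+.
$$
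Also $\mathbb E(\langle w,Z\rangle-\tau)_+\le e^{-\tau^2/2}=1/n$. Taking expectations and then the supremum over $w$,
$$
\|\theta_t-\mathbb Ex_t\|\le\frac{\tau\mathbb E\Delta_t+8/n}\omega\le\frac\gamma4\mathbb E\Delta_t+\frac{2\gamma}n.
$$
The Lipschitz bound, Jensen's inequality and (B.1) now give
$$
R_t(\theta_t)\le\mathbb ER_t(x_t)+2\|\theta_t-\mathbb Ex_t\|
\le\Big(\frac1{1+\gamma}+\frac\gamma2\Big)\mathbb E\Delta_t+\frac{4\gamma}n.
$$
The coefficient is at most one because $\gamma\le1$. This proves (B.2).

Since $\Psi_t^-=\Psi_{t-1}+\ell$, we have $\ell(x_t^-)\le\Phi_t^--\Phi_{t-1}$. Take expectations, add (B.2), and sum over $t$:
$$
\sum_t(R_t+\ell)(\theta_t)\le\mathbb E\Phi_k-\mathbb E\Phi_0+4\gamma k/n.
$$
For a fixed $\theta$, the perturbation has mean zero, so
$$
\mathbb E\Phi_k\le\frac\alpha2\|\theta-\theta_0\|^2+\sum_t\big((1+\gamma)R_t(\theta)+\ell(\theta)\big).
$$
Minimizing $\Psi_0$ over all of $\mathbb R^d$ gives $-\mathbb E\Phi_0\le\omega^2d/(2\alpha)\le\alpha\varrho^2/2$. These bounds prove the lemma. ∎

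**Proof of Theorem 1, part 1.** Define
$$
S'(\nu)=\nu\varepsilon_n\min\{\beta,\tau\sqrt d/\rho(\nu)\}.
$$
Assumption 3 gives $S'(n)\ge1$. The ratio $S'(\nu)/\nu$ is nondecreasing.

The server works in stages, starting from $\theta^{(0)}=a_1$. Let $n_j=2^jn$. Stage $j$ uses $k_j=\lceil80S'(n_j)\rceil$ fresh residuals and applies Lemma B.1 with
$$
\ell=\langle\bar g,\cdot\rangle,\qquad\theta_0=\theta^{(j)},\qquad\varrho=\rho(n_j),\qquad\gamma=\varepsilon(n_j)/\varepsilon_n.
$$
Its output $\theta^{(j+1)}$ is the average of $\theta_1,\dots,\theta_{k_j}$.

We show that, for a universal $A\ge1$,
$$
\mathbb E\big[F_0(\theta^{(j)})-F_0(\theta^*)\big]\le A\,\varepsilon(n_j),\tag{B.3}
$$
provided each preceding stage $i$ has $n_i\le mn$. Lemma A.1 and (A.1) give the case $j=0$.

Suppose (B.3) holds at $j$ and $n_j\le mn$. Then
$$
\mathbb E\|\theta^{(j)}-\theta^*\|^2\le4A\rho(n_j)^2.
$$
This follows from the diameter of $\Theta$ if $\rho(n_j)=1$, and from (A.1) otherwise.

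Given the past, each new loss $R_t+\ell$ has conditional mean $H$. Use Lemmas B.1 and A.2, convexity of $H$, the bound $1/n\le\varepsilon_n$, and $\rho(\nu)^2=\nu\varepsilon(\nu)^2$. They give
$$
\mathbb E\big[H(\theta^{(j+1)})-H(\theta^*)\big]
\le C_1\gamma\varepsilon_n+\frac{10Ab\rho(n_j)^2}{\gamma k_j}
\le\Big(C_1+\frac A8\Big)\varepsilon(n_j),
$$
where $C_1$ does not depend on $A$.

By Young's inequality and (A.1), every $\theta\in\Theta$ satisfies
$$
\|e\|\,\|\theta-\theta^*\|\le\min\{2\|e\|,\|e\|^2/\mu\}+\tfrac12\big(F_0(\theta)-F_0(\theta^*)\big),
$$
where the second entry of the minimum is omitted if $\mu=0$. By Lemma A.2, the minimum has expectation at most $5\varepsilon(mn)\le5\varepsilon(n_j)$. Passing from $H$ to $F_0$ therefore gives
$$
\mathbb E\big[F_0(\theta^{(j+1)})-F_0(\theta^*)\big]\le(2C_1+10+A/4)\,\varepsilon(n_j).
$$
For $A\ge8C_1+40$, this is at most $A\varepsilon(n_j)/2\le A\varepsilon(n_{j+1})$. The induction is complete.

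It remains to count observations. If $p=0$, output $a_1$. Otherwise let $\nu'$ solve
$$
\nu'\varepsilon_n\min\{\beta,\sqrt{d\log n}/\rho(\nu')\}=p.
$$
Then $\nu_{d\log n}(p)=\max\{p,\nu'\}$ and $S'(\nu')\le\sqrt2\,p$. Put $\nu=\min\{mn,\nu'\}$ and run all stages with $n_j\le\nu/256$. Since $k_j\le81S'(n_j)$ and $S'(n_{j+1})\ge2S'(n_j)$, they use at most
$$
162\,S'(\nu/256)\le\tfrac{162}{256}\sqrt2\,p\le p
$$
observations. By (B.3), the output has excess risk $\lesssim\varepsilon(\max\{n,\nu\})$, including when no stage is run.

If $p>\max\{n,\nu\}$, the server instead applies Lemma A.1 to its own data and obtains excess risk $\lesssim\varepsilon(p)$. The result follows because
$$
\max\{n,p,\nu\}\ge\tfrac12\min\{N,\ n+\nu_{d\log n}(p)\}.\qquad∎
$$

## Appendix C. Lower Bound for Arbitrary Protocols

We use two standard facts. First, a random sign with mean $\delta$ has Kullback–Leibler divergence at most $\delta^2$ from a uniform sign. Second, by Pinsker's inequality, a uniform sign $s$ can be guessed from $O$ with probability at most
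$$
\tfrac12+\sqrt{I(s;O)/2}.\tag{C.1}
$$

**Theorem C.1.** Suppose $d\ge C\log(mB)$, $\nu\ge n$ and $p\le S_d(\nu)$. Then $\mathcal E\gtrsim\varepsilon(\nu)$.

### A. Parameters

Let $v=S_d(\nu)/\nu$. Then $1/n\le v\le1$, because $\beta\varepsilon_n\ge2/n$ and $\varepsilon_n/\rho(\nu)\ge\varepsilon_n/\rho(n)=n^{-1/2}$. Put
$$
q=\max\Big\{v,\frac1{nv}\Big\},\qquad x=\frac{qv\rho(\nu)^2}{\varepsilon_n^2},\qquad J=\lceil x/4\rceil.
$$
We have $v\le q\le1$ and $qv=\max\{v^2,1/n\}$. By (1) and $\rho(\nu)\le\rho(n)$, it follows that $x\le d$. Also $x\le qv\nu$, since $\varepsilon(\nu)\le\varepsilon_n$, and $qv\nu\ge1$. Hence
$$
x/4\le J\le\min\{qv\nu,\ d/4+1\}.\tag{C.2}
$$
Fix $c=10^{-3}$ and define
$$
L_1=\frac c{q\sqrt n},\qquad L_2=c\sqrt{\frac vq},\qquad\rho_1=32c\rho(n),\qquad\rho_2=c^2\rho(\nu),
$$
$$
\delta_1=\frac{132c}{\sqrt n},\qquad\delta_2=c\sqrt{\frac J{qv\nu}}.
$$
Then $L_1\le L_2\le c$ and $\delta_2\le c$. The hypothesis $p\le v\nu$ gives
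$$
pq\delta_2^2\le c^2J.\tag{C.3}
$$

Let $D=\lceil C_0\log(mB)\rceil$, where $C_0$ is a large universal constant. If $C$ is large enough, then $D+J\le d$.

Choose a set $\mathcal U\subset\{\pm D^{-1/2}\}^D$ of $K=\lceil e^{D/8}\rceil$ unit vectors with pairwise inner products at most $1/2$. A greedy choice works, since by Hoeffding's inequality each vector excludes at most a fraction $e^{-D/8}$ of the cube. We pad vectors in $\mathbb R^D$ with zeros to view them in $\mathbb R^{d-J}$.

### B. The hard instances

The distribution $P_{u,s}$ is indexed by an address $u\in\mathcal U$ and a table $s\in\{\pm1\}^{\mathcal U\times\{1,\dots,J\}}$. Write $s_u$ for row $u$ of the table. An observation $X=(Z,V)$ has two independent parts.

- The *hint* $Z\in\{\pm D^{-1/2}\}^D$ has independent coordinates and mean $\delta_1u$.
- The part $V=(A,\iota,(W_a)_{a\in\mathcal U})$ contains a Bernoulli variable $A$ with mean $q$ and an independent uniform index $\iota\in\{1,\dots,J\}$. If $A=0$, all $W_a$ are zero. Given $A=1$ and $\iota$, the $W_a$ are independent signs with means $\delta_2s_{a,\iota}$.

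The law of $Z$ depends only on $u$, and the law of $V$ depends only on $s$.

Write $\theta=(y,t)\in\mathbb R^{d-J}\times\mathbb R^J$. With $e_\iota$ the standard basis vector, let $w_a=(L_1a,-L_2W_ae_\iota)$. Let $\mathcal W$ be the convex hull of the $w_a$. Define
$$
\psi(\theta;V)=\max_{w\in\mathcal W}\big\{\langle w,\theta\rangle-\|w\|^2/\beta\big\},
$$
$$
f(\theta;X)=\frac{\lambda(n)}2\|y\|^2+\frac{\lambda(\nu)}2\|t\|^2-\frac14\langle Z,y\rangle+A\,\psi(\theta;V).
$$
This loss does not depend on $(u,s)$.

**Lemma C.1.** Every pair $(f,P_{u,s})$ satisfies Assumptions 1 and 2. Its risk is $\lambda(\nu)$-strongly convex, with minimizer
$$
\theta^*=\big(\rho_1u,\ \rho_2s_u/\sqrt J\big).
$$

*Proof.* The function $\psi$ is convex, and its subgradients are the maximizers in its definition. If $\beta<\infty$, the maximizer is the projection of $\beta\theta/2$ onto $\mathcal W$, so $\psi$ is $\beta/2$-smooth.

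We have $\mu\le\lambda(\nu)\le\lambda(n)\le\min\{1/2,\beta/2\}$. This gives the curvature claims. On $\Theta$, all subgradients of $f$ have norm at most $1/2+1/4+\sqrt2c<1$. Also $\|\theta^*\|\le32c+c^2<1$.

Suppose $A=1$ and $a\ne u$. By the choice of $\mathcal U$ and (C.2),
$$
\langle\theta^*,w_u-w_a\rangle\ge\frac{L_1\rho_1}2-\frac{2L_2\rho_2}{\sqrt J}\ge(16c^2-4c^3)\frac{\varepsilon_n}q\ge\frac{8c^2\varepsilon_n}q.
$$
On the other hand, $v\le\beta\varepsilon_n$ gives
$$
\frac2\beta\langle w_u,w_u-w_a\rangle\le\frac{8L_2^2}\beta\le\frac{8c^2\varepsilon_n}q.
$$
Thus $\langle\theta^*-2w_u/\beta,\,w-w_u\rangle\le0$ for all $w\in\mathcal W$. This is the optimality condition for the concave maximization defining $\psi$. So $w_u$ is a subgradient of $\psi$ at $\theta^*$.

Taking expectations, $F_0$ has a subgradient at $\theta^*$ whose two blocks are
$$
\big(\lambda(n)\rho_1-\delta_1/4+qL_1\big)u=\frac{(32-33+1)c}{\sqrt n}\,u=0,
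$$
$$
\Big(\lambda(\nu)\rho_2-\frac{qL_2\delta_2}{\sqrt J}\Big)\frac{s_u}{\sqrt J}=\Big(\frac{c^2}{\sqrt\nu}-\frac{c^2}{\sqrt\nu}\Big)\frac{s_u}{\sqrt J}=0.
$$
Hence $\theta^*$ is the minimizer. ∎

### C. Proof of Theorem C.1

Fix a protocol, and take $u$ and $s$ independent and uniform. We construct one random object $O$ that carries little information about $s$, yet allows the protocol to be simulated for every address.

*Step 1: a pool of messages.* Let $\Lambda_u$ be the likelihood ratio of $n$ hints with mean $\delta_1u$ relative to $n$ uniform hints. Under uniform hints,
$$
\mathbb E\Lambda_u=1,\qquad\mathbb E\Lambda_u^2=(1+\delta_1^2)^{nD}\le\chi:=e^{D/50}.
$$
Put $U=25m\chi$ and $T=\lceil200mU\rceil$.

Draw all of the protocol's randomness once. For each worker, draw $T$ datasets of size $n$, independently given $s$. Their hints are uniform, and their $V$-parts have the law determined by $s$. Compute the worker's message on each dataset. Also draw the $V$-parts of the server's $p$ observations, and call this collection $V_0$.

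Let $O$ consist of the protocol's randomness, all the hints, the $mT$ messages, and $V_0$. The construction does not involve $u$.

*Step 2: simulation for a given address.* Given $O$ and $u$, go through each worker's $T$ datasets in order. Accept each with probability $\min\{1,\Lambda_u/U\}$, and use the message of the first one accepted. If none is accepted, use any message. This procedure needs only the recorded hints and messages.

Let $\zeta=\mathbb E(\Lambda_u-U)_+$. Since $(z-U)_+\le z^2/(4U)$, we have $\zeta\le1/(100m)$. The accepted hints have density $\min\{\Lambda_u,U\}/(1-\zeta)$ relative to uniform hints. Their law is therefore within total variation $\zeta$ of the correct one.

Acceptance does not depend on the $V$-parts. Given $s$, these keep their correct law and remain independent of the hints. The probability that no dataset of a given worker is accepted is at most
$$
\Big(1-\frac1{2U}\Big)^T\le\frac{2U}T\le\frac1{100m}.
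$$

Complete $V_0$ with fresh hints of mean $\delta_1u$, and run the server's estimator. Given $s$ and the protocol's randomness, the nodes are simulated independently. For every $(u,s)$, the simulated output is thus within total variation $1/50$ of the real output under $P_{u,s}$.

*Step 3: information in the pool.* Compare the law of $V_0$ given $s$ with its law when $\delta_2=0$. By (C.3),
$$
I(s;V_0)\le pqK\delta_2^2\le c^2KJ.
$$
The hints in $O$ and the protocol's randomness are independent of $(s,V_0)$. The messages contain $mTB$ bits. Since the entries of $s$ are independent,
$$
\frac1{KJ}\sum_{a,j}I(s_{a,j};O)\le\frac{I(s;O)}{KJ}\le c^2+\frac{mTB}K\le c^2+5001\,m^3Be^{-D/10}.
$$
For large enough $C_0$, this is at most $1/50$.

*Step 4: excess risk.* Write the output as $\hat\theta=(\hat y,\hat t)$, and guess $s_{u,j}$ by the sign of $\hat t_j$, with ties broken arbitrarily. In the simulation, (C.1) and Jensen's inequality bound the success probability by $0.6$, averaged over $u$ and $j$. By Step 2, the real success probability is at most $0.62<2/3$.

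The expected number of wrong guesses is therefore at least $J/3$. Each contributes at least $\rho_2^2/J$ to $\|\hat\theta-\theta^*\|^2$. By Lemma C.1,
$$
\mathbb E\big[F_0(\hat\theta)-F_0(\theta^*)\big]\ge\frac{\lambda(\nu)\rho_2^2}6=\frac{c^4}6\,\varepsilon(\nu).
$$
This is an average over $(u,s)$, so the bound holds for at least one instance. ∎

### D. Proof of Theorem 1, part 2

Theorem C.1 with $\nu=\max\{n,\nu_d(p)\}$ gives $\mathcal E\gtrsim\varepsilon(n+\nu_d(p))$.

For the pooled-data bound, take $f(\theta;X)=\lambda(N)\|\theta\|^2/2-X\langle e_1,\theta\rangle/4$. Here $X$ is a sign with mean $s/(4\sqrt N)$, and $s$ is a uniform sign. Assumptions 1 and 2 hold, and $\theta^*=s\rho(N)e_1/16$.

All $N$ observations carry information at most $1/16$ about $s$. By (C.1), any estimator has the wrong sign with probability at least $0.3$. Its excess risk is then at least $\varepsilon(N)/512$. Hence $\mathcal E\gtrsim\varepsilon(N)$, and the two lower bounds together give the claim. ∎

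## Appendix D. Remaining Proofs

Since $\rho(\nu)$ is nonincreasing and $\sqrt\nu\rho(\nu)$ is nondecreasing,
$$
t^{3/2}S_d(\nu)\le S_d(t\nu)\le tS_d(\nu)\qquad(0<t\le1).\tag{D.1}
$$

**Comparison of the bounds in Theorem 1.** We have $S_{d\log n}\le\sqrt{\log n}\,S_d$. By (D.1), $\nu_{d\log n}(p)\ge\nu_d(p)/\sqrt{\log n}$. Since $\varepsilon(t\nu)\le\varepsilon(\nu)/t$ for $t\le1$, the ratio of the bounds is $\mathcal O(\sqrt{\log n})$.

If $\beta\le\sqrt d$, the third entry of the minimum in (1) is at least the second. If $d\ge n$, it is at least one for all $\nu\ge n$. In either case $S_d$ and $S_{d\log n}$ agree on $[n,\infty)$, so the bounds have the same order. ∎

**Proof of Corollary 1.** For $\nu\le N$, we have $\varepsilon(\nu)/\varepsilon(N)\ge\sqrt{N/\nu}$. By the lower bound, order-optimality forces $n+\nu_d(p)=\Omega(N)$. As $m\to\infty$, this gives $\nu_d(p)=\Omega(mn)$. Then (D.1) gives $p=\Omega(S_d(mn))$.

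Conversely, $p=\Omega(S_{d\log n}(mn))$ gives $\nu_{d\log n}(p)=\Omega(mn)$ by (D.1). Since also $\nu_{d\log n}(p)\ge p$, the upper bound is $\mathcal O(\varepsilon(N))$. ∎

**Proof of Corollary 2.** Here $S_d(\nu)=S_{d\log n}(\nu)=\nu$ for $\nu\ge n$. Both effective sample sizes in Theorem 1 therefore have order $n+p$. ∎

**Proof of Theorem 2.** *Upper bound.* If $p\le n$, then $\varepsilon_n\le2\varepsilon(n+p)$, so Theorem 1 and (D.1) suffice. If $p>mn$, the server alone attains order $\varepsilon(N)$.

Suppose $n<p\le mn$. Apply Lemma A.1 with $s=p$ to the first half of the server's data, and let every worker use the resulting point as $a_i$. Lemma A.2 then holds with $\mathbb E\bar R(\theta^*)\lesssim\varepsilon(p)$ and the same bound $\mathbb E\|e\|^2\le5/(mn)$.

The second half of the server's data is independent of the messages. Run the stages of Appendix B on it, with $p$ in place of $n$ in $\tau$, $\varepsilon_n$ and $n_j$, and with the cap $mn$ unchanged. Halving the budget changes only constants, by (D.1). Since $\varepsilon(p)\le2\varepsilon(n+p)$, the claim follows.

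*Lower bound.* Use the instances of Appendix C with $n+p$ in place of $n$ in all their parameters, and with $\nu=\max\{n+p,\nu_d(p)\}$. The likelihood ratio of the hints now has second moment at most $\chi$ for the server as well as for each worker.

In Step 1, draw $T$ uniform copies of the server's hints, all paired with the same $V_0$. For each resulting server dataset, generate a separate pool of $T$ messages per worker. In Step 2, first select the server's copy by rejection sampling, then select the workers' messages from its pool. The total variation error is at most $(m+1)/(50m)\le0.03$.

The messages now contain $mT^2B$ bits. Since $\chi^2/K\le e^{-D/12}$, Step 3 still gives the bound $1/50$ after increasing $C_0$. The success probability in Step 4 is at most $0.63<2/3$, so $\mathcal E\gtrsim\varepsilon(\nu)\ge\varepsilon(n+\nu_d(p))$. The pooled-data lower bound is unchanged. ∎
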